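# Exact Polynomial-Time Sampling from a Tail Half-Space for Two Classes of High-Dimensional NORTA Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact generation of a $d$-dimensional NORTA vector conditioned on one linear inequality of small probability $p$. The C-NORTA algorithm of Ghosh and Pasupathy (2012) treats $d=2$, and its acceptance probability can vanish with $p$. We give two rejection samplers whose expected cost per variate, in unit-cost real arithmetic and after deterministic preprocessing, is polynomial in $d$ and independent of $p$.

The first allows arbitrary marginals and accepts with probability at least $1-\varepsilon$. When the off-diagonal blocks of the correlation matrix have bounded rank, its preprocessing is polynomial in $d$, $\log(1/p)$, $1/\varepsilon$, and a conditioning parameter. The second allows every positive definite correlation matrix with nonnegative entries, provided the coefficients are positive and the marginals are of exponential type. This class contains the normal, Laplace, and logistic laws and the gamma laws of shape at least one. Given a Perron eigenvector, its preprocessing is polynomial in $d$ and $\log\log(1/p)$. It rests on a change of variables that makes the nonconvex feasible region convex. Sampling becomes NP-hard if correlations of either sign are allowed with exponential marginals, or if Bernoulli marginals are allowed with nonnegative correlations.

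*Key words:* simulation; random variate generation; Gaussian copula; rare events; hidden convexity

## 1. Introduction and Motivation

We consider how to generate a random vector with given marginals and a Gaussian copula, conditioned on a weighted sum of its components exceeding a threshold. A typical task is to produce the scenarios in which a portfolio of many dependent positions suffers an extreme loss. Repeating the NORTA procedure (Cario and Nelson 1997) until the constraint holds takes $1/p$ trials on average, where $p$ is the probability of the constraint.

Ghosh and Pasupathy (2012) proposed C-NORTA for the bivariate problem. Their Theorem 1 gives an acceptance probability of order $1/\lambda$ for a normal half-plane translated by $\lambda$. Their Theorem 2(ii) treats continuous, strictly increasing marginals, under an assumption on the quality of an enclosing set. It gives an exponential gain over naïve rejection, but no absolute bound. They leave two problems open: keeping the acceptance probability away from zero, and going beyond two dimensions.

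The related exact samplers that we know concern Gaussian targets. Chopin (2011) bounds the acceptance probability from below for bivariate rectangles. Botev (2017) treats linear constraints in any dimension, with acceptance probability tending to one in certain tail regimes. Work on other marginals has concentrated on estimation in a fixed dimension. Nagaraj et al. (2016) obtain bounded relative error for Gaussian vectors when the local shape of the region is known, and relative error polynomial in a rarity parameter for NORTA vectors. Botev et al. (2019) treat lognormal sums. For independent summands, Li and Shi (2014) give a polynomial-time approximation scheme.

In high dimension, a central difficulty is that the feasible region is not convex in the normal space. For a sum of exponentials it is the exterior of a convex set. General methods for nonconvex sets, such as that of Vempala and Wibisono (2026), need an isoperimetric inequality and a warm start as inputs. We identify conditions under which the region is convex in other coordinates.

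### 1.1. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $H=\phi/\bar\Phi$. Recall that $H(z)>z$ and $0<H'<1$. The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and vector inequalities are componentwise. The vector $\mathbf W$ is standard normal in $\mathbb R^d$, with $d\ge2$. The gauge of a closed convex set $K$ with the origin in its interior is $g_K(x)=\inf\{a>0:x/a\in K\}$.

Arithmetic on reals, rounding, elementary functions, $\Phi$, $\Phi^{-1}$, a uniform variate, and an evaluation of a marginal quantile function each count as one operation. Only §5 uses the bit model.

### 1.2. Problem Statement and Preliminaries

A NORTA vector has components $X_i=F_i^{-1}(\Phi(Z_i))$, where $\mathbf Z$ is normal with standard marginals and a given positive definite correlation matrix $\Sigma$. We want $\mathbf X$ conditioned on $\sum_i c_iX_i\ge v$.

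Whenever $c_i<0$ we change the sign of $Z_i$, and $\Sigma$ henceforth denotes the correlation matrix after these changes. Then $c_iX_i=\psi_i(Z_i)$ with $\psi_i:\mathbb R\to\mathbb R$ nondecreasing. Let $\Sigma=CC^t$ be the Cholesky factorization, so that $C$ has rows of unit length and $\mathbf Z=C\mathbf W$. The task is to generate $\mathbf W$ conditioned on

$$\mathcal A=\{w:S(w)\ge v\},\qquad S(w)=\sum_{i=1}^d\psi_i((Cw)_i).$$

We assume $p=\Pr\{\mathbf W\in\mathcal A\}>0$ and put $L=1+\log(1/p)$. The algorithms are not given $p$.

Fix a vector $b$ with $Cb\ge\mathbf 1$, and let $\gamma=|b|\ge1$. The choice $b=C^{-1}\mathbf 1$ gives $\gamma^2\le d/\lambda_{\min}(\Sigma)$. If $\Sigma$ has nonnegative entries, the choice $b=C^t\mathbf 1$ gives $\gamma\le d$.

The *cut rank* of $\Sigma$ is

$$r=\max_k\ \operatorname{rank}\,(\Sigma_{ij})_{i>k,\;j\le k}\le d/2.$$

It is at most $k$ for a $k$-factor model, for an ARMA model with both orders at most $k$, and when $\Sigma$ or $\Sigma^{-1}$ has bandwidth $k$.

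We say that $\psi_i$ is of *exponential type with coefficient $\beta_i\ge0$* if

$$h_i(z)=\psi_i(z)-\beta_iz^2/2$$

is concave and nondecreasing on $\mathbb R$. Examples are given in §4.1.

**Property 1.** *Each $\psi_i$ is of exponential type, and with $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$, the matrix $\Sigma B$ has a nonnegative eigenvector $\xi$ for its largest eigenvalue $\kappa$.*

The eigenvalues of $\Sigma B$ are real and nonnegative, because it is similar to $C^tBC$. By the Perron–Frobenius theorem, $\xi$ exists whenever $\Sigma$ has nonnegative entries. Negative correlations are not excluded. When the $\beta_i$ are equal and positive, the condition says that a leading principal component of $\Sigma$ has loadings of one sign. We regard $\xi$ as part of the input.

### 1.3. Contributions

1. For arbitrary marginals and any dimension, we give an exact sampler with acceptance probability at least $1-\varepsilon$ and $O(d^2)$ operations per trial (Theorem 1). Preprocessing takes $(d\gamma L/\varepsilon)^{O(r+1)}$ operations. This answers both questions of Ghosh and Pasupathy for one linear constraint, in time polynomial in $d$ when $r$ is bounded and $\gamma$ is polynomial in $d$.

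2. Under Property 1 we remove the dependence on $r$ and reduce the dependence on $L$ to polylogarithmic (Theorem 2). Each exact variate costs an expected number of operations bounded by a polynomial in $d$ alone. Preprocessing is polynomial in $d$ and $\log(\gamma L)$. This is our main result. We know of no earlier polynomial-time sampler, exact or approximate, even for a sum of exponentials with a general nonnegative correlation matrix.

3. Neither half of Property 1 suffices alone. Unless $\mathrm{NP}=\mathrm{RP}$, dropping either half rules out polynomial-time approximate sampling (Theorem 3).

## 2. An Overview of the Two Samplers

The first sampler follows the plan of C-NORTA: enclose $\mathcal A$ in a set $\mathcal G$, generate from $\mathcal G$, and reject what falls outside $\mathcal A$. Our $\mathcal G$ is a union of boxes, possibly exponentially many, stored in a layered graph.

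The second sampler changes coordinates. Assume Property 1, and put

$$M=C^tBC,\qquad u=C^{-1}\xi/|C^{-1}\xi|.$$

Then $Mu=\kappa u$, the matrix $\kappa I-M$ is positive semidefinite, and $Cu\ge0$. Write $w=tu+y$ with $y\perp u$. On the half-space $t\ge0$, replace $t$ by $s=|w|^2/2$. The new coordinates range over the solid paraboloid $P=\{(s,y):2s\ge|y|^2\}$, and

$$t(s,y)=\sqrt{2s-|y|^2}.$$

**Proposition 1.** *Under Property 1, the set*

$$D=\{(s,y)\in P:\ t(s,y)u+y\in\mathcal A\}$$

*is closed and convex, and increasing $s$ preserves membership in it. Conditioned on $\mathbf W\in\mathcal A$ and $u^t\mathbf W>0$, the pair $(s,y)$ has density proportional to $e^{-s}/t(s,y)$ on $D$.*

*Proof.* Let $h(w)=\sum_ih_i((Cw)_i)$. This function is concave. Since $Cu\ge0$, both $h$ and $S$ are nondecreasing in the direction $u$. With $t=t(s,y)$,

$$S(tu+y)=\tfrac12\kappa t^2+\tfrac12y^tMy+h(tu+y)=\kappa s-\tfrac12y^t(\kappa I-M)y+h(tu+y).$$

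The first two terms on the right are concave in $(s,y)$. For the third, note that $t(s,y)$ is concave. At a convex combination of two points of $P$, the value of $t$ is therefore at least the same combination of their $t$-values. Monotonicity of $h$ along $u$, followed by concavity of $h$, shows that the third term is concave too.

Hence $D$ is a superlevel set of a continuous concave function on $P$. That function is nondecreasing in $s$, because $t$ is. The density follows from $ds=t\,dt$ at fixed $y$. ∎

Lifting to a paraboloid is classical in computational geometry (Edelsbrunner and Seidel 1986). Moving along an extreme eigenvector underlies the hidden convexity of trust-region problems (Ben-Tal and Teboulle 1996, Jeyakumar and Li 2014). Proposition 1 brings these ideas to the conditional law of a NORTA vector.

The density in Proposition 1 is log-concave except for the factor $1/t$. Discarding that factor corresponds to the C-NORTA majorizer $\bar\Phi(z)\le e^{-z^2/2}/2$, which causes the $1/\lambda$ decay. In §4.4 we restore the factor at a price that depends only on $d$.

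## 3. Sampling with Arbitrary Marginals

### 3.1. Constructing the Enclosing Set

Fix $\varepsilon\in(0,1)$ and a guess $q\in(0,1)$ for $p$. Put

$$a=\sqrt{2\log\frac{16d}{\varepsilon q}},\quad \delta=\frac{\varepsilon}{40\gamma a\sqrt d},\quad \eta=\frac{\delta}{d^{3/2}},\quad \zeta=\frac{\varepsilon}{16d},\quad \theta=\frac{\varepsilon q}{16d}.$$

**A finite-state recursion.** Let $C_k$ be the $k$th column of $C$, and let $\Pi_k$ set the first $k$ coordinates of a vector to zero. The vector $z=Cw$ is produced by

$$m_0=0,\qquad z_k=(m_{k-1})_k+C_{kk}w_k,\qquad m_k=\Pi_k(m_{k-1}+C_kw_k).$$

The state $m_k$ lies in $E_k=\operatorname{span}(\Pi_kC_1,\dots,\Pi_kC_k)$. The lower left block of $\Sigma$ at cut $k$ is the corresponding block of $C$ times an invertible matrix, so $\dim E_k\le r$.

Partition $[-a,a]$ into $n=\lceil2a/\eta\rceil$ equal cells. For $w\in[-a,a]^d$, run the recursion with each $w_k$ replaced by the midpoint of its cell. After each step, round the state to the grid of mesh $\eta$ in an orthonormal basis of $E_k$. Call the results $\hat m_k$ and $\hat z_k$.

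Since $|C_k|\le\sqrt d$ and $\Pi_k$ is nonexpansive, each step adds at most $\eta\sqrt d$ to $|\hat m_k-m_k|$. Thus $|\hat z_k-z_k|\le\delta$. Also $|\hat m_k|\le d^{3/2}a+\delta$, so each stage has $O(d^{3/2}a/\eta)^r$ reachable states.

Give step $k$ the reward $Y_k=\psi_k(\hat z_k+\delta)$, which depends only on $\hat m_{k-1}$ and the cell of $w_k$. Let $\mathcal A_1=\{w\in[-a,a]^d:\sum_kY_k\ge v\}$. Because $z_k\le\hat z_k+\delta\le z_k+2\delta$,

$$\mathcal A\cap[-a,a]^d\subseteq\mathcal A_1\subseteq\mathcal A-2\delta b.$$

On the cube, the normal densities at $w$ and $w+2\delta b$ differ by a factor of at most $\exp(2\delta\gamma a\sqrt d+2\delta^2\gamma^2)\le e^{\varepsilon/16}$. Hence

$$\Pr\{\mathbf W\in\mathcal A_1\}\le e^{\varepsilon/16}p.\tag{1}$$

**Compressing the partial sums.** This step adapts the rounding of monotone branching programs due to Gopalan et al. (2010); see also Štefankovič et al. (2012). Let $A_k(m,x)$ be the set of $(w_{k+1},\dots,w_d)\in[-a,a]^{d-k}$ that collect reward at least $x$ from state $m$ at stage $k$. Divide $[0,1]$ into the bins $[0,\theta]$, $(\theta,(1+\zeta)\theta]$, $((1+\zeta)\theta,(1+\zeta)^2\theta],\dots$. There are $K=O(\zeta^{-1}\log(1/\theta))$ bins.

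We build sets $G_k(m,x)\supseteq A_k(m,x)$ that decrease in $x$ and, for each $m$, are constant on each of at most $K$ intervals covering $\mathbb R$. Start with $G_d=A_d$. Given $G_{k+1}$, put

$$G'_k(m,x)=\bigcup_J\ J\times G_{k+1}(m_J,\,x-Y_J),$$

where $m_J$ and $Y_J$ are the next state and the reward for cell $J$. As $x$ varies, this gives a chain of at most $nK$ nested sets. Group them by the bin containing their normal probability, and let $G_k(m,x)$ be the largest set in the group of $G_k'(m,x)$.

The required properties are preserved, and $\Pr G_k\le(1+\zeta)\Pr G_k'+\theta$. By backward induction,

$$\Pr G_k(m,x)\le(1+\zeta)^{d-k}\big(\Pr A_k(m,x)+(d-k)\theta\big).\tag{2}$$

Store each retained set as its probability and $n$ pointers, one per cell, to retained sets of the next stage. Attach an alias table (Walker 1977) for the conditional distribution of the next cell. The enclosing set is

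$$\mathcal G=G_0(0,v)\cup\big(\mathbb R^d\setminus[-a,a]^d\big)\supseteq\mathcal A,$$

and its probability is known exactly.

### 3.2. Sampling Efficiency

**Algorithm 1** (Arbitrary marginals)

*Inputs:* marginals, $\Sigma$, the constraint, and $\varepsilon$.
*Output:* a variate from the conditional law of $\mathbf X$.

0. (Preprocessing.) Build $\mathcal G$ for $q=e^{-1},e^{-2},e^{-4},\dots$, stopping when $\Pr\mathcal G\ge q$.
1. Choose one of the two parts of $\mathcal G$ in proportion to its probability.
2. In $G_0(0,v)$, follow the pointers, drawing each cell from its table and each coordinate from the normal law on that cell. Outside the cube, draw the first index $k$ with $|w_k|>a$, and then draw the coordinates independently given $k$.
3. If $w\in\mathcal A$, return the corresponding $\mathbf X$. Otherwise go to Step 1.

**Theorem 1.** *Let the marginals be arbitrary, let $\Sigma$ be positive definite with cut rank $r$, and let $0<\varepsilon<1$. Algorithm 1 is exact. Each trial takes $O(d^2)$ operations and is accepted with probability at least $1-\varepsilon$. Step 0 is deterministic and takes $(d\gamma L/\varepsilon)^{O(r+1)}$ operations.*

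*Proof.* Steps 1 and 2 generate $\mathbf W$ conditioned on $\mathcal G\supseteq\mathcal A$, which proves exactness. They take $O(d)$ operations, and computing $Cw$ takes $O(d^2)$.

The complement of the cube has probability at most $de^{-a^2/2}=\varepsilon q/16$. Since $A_0(0,v)=\mathcal A_1$, (1) and (2) give

$$p\le\Pr\mathcal G\le e^{\varepsilon/16}\Big(e^{\varepsilon/16}p+\frac{\varepsilon q}{16}\Big)+\frac{\varepsilon q}{16}\le e^{\varepsilon/8}p+\frac{\varepsilon q}7.$$

When Step 0 stops we have $q\le\Pr\mathcal G$. The acceptance probability therefore satisfies

$$p/\Pr\mathcal G\ge(1-\varepsilon/7)e^{-\varepsilon/8}\ge1-\varepsilon.$$

Step 0 stops no later than the first $q\le p$, so $\log(1/q)\le2L$ throughout. Consequently $a/\eta$, $n$, and $K$ are polynomial in $d\gamma L/\varepsilon$. The work per state is polynomial in $d$, $n$, and $K$, and the bound on the number of states completes the proof. ∎

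For $d=2$, this replaces the relative guarantee in Theorem 2(ii) of Ghosh and Pasupathy (2012) by an absolute one. It needs neither continuity of the marginals nor an assumption on the enclosing set. The price is a one-time cost polynomial in $\log(1/p)$.

## 4. Sampling with Dense Correlation Matrices

When $r$ is comparable to $d$, the preprocessing bound in Theorem 1 is exponential. We now use Proposition 1 to avoid this.

### 4.1. Marginals of Exponential Type

**Proposition 2.** *The function $\psi_i$ is of exponential type in each of the following cases, for any location and scale:*

*(i) $c_i>0$ and $F_i$ is Laplace, logistic, or gamma with shape $\alpha\ge1$;*

*(ii) $F_i$ is normal, or $c_i<0$ and $F_i$ is exponential or lognormal.*

*Proof.* The class is closed under positive scaling and adding constants. The unit exponential has transform $\psi_E=-\log\bar\Phi$, with $\psi_E'=H$. Thus $\psi_E$ is convex, and it is of exponential type with $\beta=1$.

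In case (ii), $\psi_i$ is concave, so $\beta_i=0$ works. The logistic transform is $\psi_E+\log\Phi$, and $\log\Phi$ is concave and increasing. The Laplace transform has derivative $H(|z|)$, and $H(|z|)-z$ is positive and decreasing. Both therefore have $\beta=1$.

Now let $\psi$ be the transform for the gamma law with unit scale. Its hazard rate is at most one, so $\psi'\ge H>z$. It remains to show that $\psi''\le1$. We use the tail relations $\psi(z)\sim z^2/2$ as $z\to\infty$ and $\log\psi(z)\sim-z^2/(2\alpha)$ as $z\to-\infty$. Put

$$g=\psi',\quad y=\psi'',\quad k=g/\psi,\quad q=g^2/\psi,\quad m=k(\psi-\alpha)-z.$$

Differentiating the identity $\phi(z)=g\,\psi^{\alpha-1}e^{-\psi}/\Gamma(\alpha)$ gives $y=q+gm$. Further differentiation gives

$$k'=km,\qquad m'=m(m+z)+q-1,\qquad q'=q(2m+k),$$

$$y'=\frac{2y^2-y}{g}+z(y-1)+(\alpha-1)k(q-1).\tag{3}$$

We first show that $m\le0$. Suppose $m>0$ on a maximal interval $(z_1,z_2)$. There $q$ is strictly increasing and $\log\psi$ is convex and increasing. The tail relations rule out such convexity on a half-line, so both endpoints are finite. At the endpoints $m=0$, and $m'(z_1)\ge0\ge m'(z_2)$. This gives $q(z_1)\ge1\ge q(z_2)$, a contradiction. Hence $m\le0$, that is, $y\le q$.

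By (3), $y'>0$ wherever $y=1$, and also wherever $y\ge1$ and $z\ge0$. If $y$ ever reached one, it would therefore remain above one and eventually increase. This contradicts $\psi(z)\sim z^2/2$. ∎

### 4.2. Preprocessing

We use the following consequence of the ellipsoid method (Grötschel et al. 1988, §§4.3, 4.4, and 4.6). Suppose a convex body in $\mathbb R^d$ is given by a membership test, an inscribed ball of radius $r_0\le1$, and a containing ball of radius $R_0\ge1$. With a number of tests and operations polynomial in $d$ and $\log(R_0/r_0)$, one can deterministically find:

- a point of the body at which a given coordinate is within one of its minimum;
- affine coordinates in which the body contains the unit ball and lies in the concentric ball of radius $R=2d^{3/2}$.

**Proposition 3.** *Under Property 1, a number of operations polynomial in $d$ and $\log(\gamma L)$ suffices to find affine coordinates $x$ for the $(s,y)$-space with the following properties. The set $D$ contains the unit ball, and the linear function $\sigma(x)=s(x)-s(0)$ satisfies*

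$$|\nabla\sigma|\le1,\qquad \sigma(x)\ge\max\Big\{-2,\ \frac{|x|}{2R}-4\Big\}\quad\text{for }x\in D.\tag{4}$$

*Proof.* Try $j=1,2,4,\dots$ until $jb\in\mathcal A$. If $jb\notin\mathcal A$, monotonicity gives $p\le\Pr\{\max_iZ_i>j\}\le de^{-j^2/2}$. The search thus ends with $j=O(\sqrt{L+\log d})$.

The rows of $C$ have unit length, so the unit ball about $w_1=(j+1)b$ lies in $\mathcal A$. So does the unit ball about $w_2=w_1+(|w_1|+1)u$, and $u^tw_2>0$. Let $y_2$ be the projection of $w_2$ on $u^\perp$, and let $s_1=(|w_2|+1)^2/2$. By Proposition 1, $D$ contains all $(s,y)$ with $s\ge s_1$ and $|y-y_2|\le1$. In particular it contains the unit ball about $(s_1+1,y_2)$.

The body $D\cap\{s\le s_1+2\}$ contains that ball and has diameter $O(s_1+1)$. Find a point $x_1$ in it with $s(x_1)\le s_*+1$, where $s_*=\min_Ds\ge0$. Let

$$K=D\cap\{s\le s(x_1)+1\}.$$

Shrinking the known unit ball toward $x_1$ by the factor $1/(s_1+2)$ gives a ball inside $K$. We can therefore find coordinates in which $K$ lies between the centered balls of radii $1$ and $R$. Since $\log(s_1+2)=O(\log(d\gamma L))$, the cost is as stated.

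On $K$ we have $s_*\le s\le s_*+2$. This gives $|\nabla\sigma|\le1$, and $\sigma\ge-2$ on $D$. Let $x_*$ minimize $s$ on $D$. For $x\in D$, put $\ell=\max\{1,s(x)-s_*\}\le3+\sigma(x)$. Then $x_*+(x-x_*)/\ell\in K$, so

$$|x|\le R+2R\ell\le7R+2R\sigma(x).$$

This proves (4). ∎

From here on we use these coordinates. The point of (4) is that neither the threshold, the marginals, nor $\Sigma$ appears in it.

### 4.3. Generating from the Log-Concave Proposal

Let $\mathcal I=\int_De^{-\sigma}$, and let $\nu$ be the law with density $e^{-\sigma}/\mathcal I$ on $D$. The next result is a tool assembled from known ideas: the grid walk of Applegate and Kannan (1991), and the exact correction of a finite Markov chain due to Göbel et al. (2024). We give the details because our state space is continuous and unbounded.

Two published inequalities are needed.

- Let $\mu$ be a log-concave measure on a convex body of diameter $\Delta$. Any measurable partition $S_1,S_2,S_3$ of the body satisfies $\mu(S_3)\ge(2\operatorname{dist}(S_1,S_2)/\Delta)\min\{\mu(S_1),\mu(S_2)\}$ (Lovász and Simonovits 1993).
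- A lazy reversible chain with conductance $\varphi$ and stationary law $\pi_0$ has, after $T$ steps, relative pointwise error at most $(1-\varphi^2/2)^T/\min\pi_0$ (Sinclair and Jerrum 1989).

**Proposition 4.** *In the coordinates of Proposition 3, an exact variate from $\nu$ can be generated in an expected number of operations bounded by a polynomial in $d$.*

*Proof.* *A Lipschitz extension.* Let $\Lambda=2d+4$ and $V=\sigma+\Lambda(g_D-1)_+$. This function is convex and $(\Lambda+1)$-Lipschitz, and it equals $\sigma$ on $D$. For $x\notin D$, apply (4) to $x/g_D(x)$ and use $\Lambda\ge4$. It follows that $V(x)\ge|x|/(2R)-4$ everywhere.

For $a\ge1$ we have $\int_{aD}e^{-\sigma}=a^d\int_De^{-a\sigma}\le e^{(d+2)(a-1)}\mathcal I$. Therefore

$$\int e^{-V}=\int_1^\infty\Lambda e^{-\Lambda(a-1)}\int_{aD}e^{-\sigma}\,dx\,da\le2\mathcal I.$$

*A majorizer.* Put $\eta=1/((\Lambda+1)\sqrt d)$, and cut $[-N\eta,N\eta]^d$ into $n=(2N)^d$ cubes $Q$ of side $\eta$. Bisection for $g_D$ at the center of $Q$ gives a deterministic number $V_Q$ with $V-2\le V_Q\le V$ on $Q$. These numbers are computed only when needed. The function

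$$f(x)=\sum_Qe^{-V_Q}1_Q(x)+e^{4-N\eta/(4R)}e^{-|x|/(4R)}$$

majorizes $e^{-V}$. The term for $Q$ has mass $\mu_Q=\eta^de^{-V_Q}$. The last term has mass $\omega=e^{4-N\eta/(4R)}(4R)^d\,d!\,v_d$, where $v_d$ is the volume of the unit ball.

Choose $N$, polynomial in $d$, so that $N\eta/(4R)\ge6+d\log(8RdN)$. Then $\omega\le v_d/(2en)$. Both $\mathcal I$ and $\sum_Q\mu_Q$ are at least $v_d/e$. It follows that $\int f\le(2e^2+1)\mathcal I\le16\mathcal I$, so rejection from $f$ produces $\nu$ in at most 16 trials on average.

Each term of $f$ is easy to generate from; the last has a uniform direction and a gamma radius. It remains to select a term with probability $\pi$ proportional to its mass. The last term has $\pi$-probability at most $1/(2n)$.

*Selecting a cube approximately.* Let $\pi_0(Q)\propto\mu_Q$. Run the Metropolis chain that proposes each face-neighbor with probability $1/(4d)$ and otherwise stays put. Let $U$ be a union of cubes. Apply the isoperimetric inequality to $e^{-V}$ on the large cube, taking for $S_3$ a thin strip along the boundary of $U$ and letting its width tend to zero.

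The integral of $e^{-V}$ over the face between $Q$ and $Q'$ is at most $\min\{\mu_Q,\mu_{Q'}\}/\eta$. Its integral over $Q$ is at least $e^{-2}\mu_Q$. Summing over neighboring pairs separated by the boundary of $U$, we obtain

$$\sum\min\{\mu_Q,\mu_{Q'}\}\ge\frac{1}{e^2N\sqrt d}\min\Big\{\sum_{Q\subseteq U}\mu_Q,\ \sum_{Q\not\subseteq U}\mu_Q\Big\}.$$

Thus $\varphi\ge1/(4e^2Nd^{3/2})$. Also $\log(1/\min\pi_0)\le\log n+2N+2$. For some $T$ polynomial in $d$, the law $\pi_T$ after $T$ steps from a fixed cube therefore satisfies $\pi_T\le(1+1/(2n))\pi_0$. Consequently

$$(1-1/n)\pi_T\le(1-1/(2n))\pi_0\le\pi.$$

*Making the selection exact.* With probability $1-1/n$, run the chain for $T$ steps. Otherwise compute all the masses, compute $\pi_T$ by $T$ sparse matrix–vector products, and draw from the probability vector $n\big(\pi-(1-1/n)\pi_T\big)$. The result has law exactly $\pi$. The second branch costs $n$ times a polynomial in $d$ and is taken with probability $1/n$, so the expected cost is polynomial. ∎

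### 4.4. Sampling Efficiency

Two corrections remain. The factor $1/t$ is unbounded at the boundary of $P$, so we push proposals toward that boundary. The part of $\mathcal A$ with $t<0$ is then recovered by a reflection.

Write $t(x)$ for the function $t$ in the new coordinates. We have $t(0)>0$, because the origin is interior to $D$. Put $G(x)=g_P(x)^d$, which is computed by solving a quadratic equation.

**Algorithm 2** (Marginals of exponential type)

*Inputs:* marginals, $\Sigma$, the constraint, and $\xi$.
*Output:* a variate from the conditional law of $\mathbf X$.

0. (Preprocessing.) Compute the coordinates of Proposition 3.
1. Generate $x\sim\nu$ by Proposition 4.
2. Set $x'=(2-G(x))^{1/d}\,x$. If $x'\notin D$, go to Step 1.
3. Proceed with probability
$$e^{\sigma(x)-\sigma(x')-2}\,\frac{t(0)\sqrt{1-G(x')}}{\sqrt d\;t(x')},\tag{5}$$
and otherwise go to Step 1.
4. Let $(s,y)$ be the original coordinates of $x'$. Set $w=y\pm t(s,y)u$, with a fair random sign.
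5. If $w\in\mathcal A$, return the corresponding $\mathbf X$. Otherwise go to Step 1.

**Theorem 2.** *Assume Property 1, with $\xi$ given.*

*(i) Algorithm 2 is exact, and each trial is accepted with probability at least $c\,d^{-7/4}$, where $c>0$ is an absolute constant.*

*(ii) The expected number of operations per variate is bounded by a fixed polynomial in $d$, uniformly in the threshold, coefficients, marginals, and correlation matrix.*

*(iii) Step 0 is deterministic, and its cost is polynomial in $d$ and $\log(\gamma L)$. If $\Sigma$ has nonnegative entries, it is polynomial in $d$ and $\log L$.*

*Proof.* We ignore the null sets on which $g_P$ equals $0$ or $1$.

Step 2 preserves rays from the origin and sends $G$ to $G'=1-(1-G)^2$, a bijection of $(0,1)$. In polar coordinates, the volume element along each ray is a constant multiple of $dG$. The Jacobian of Step 2 is therefore $2(1-G)=2\sqrt{1-G'}$, and $x'$ has density

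$$\frac{e^{-\sigma(x)}1_D(x)}{2\mathcal I\sqrt{1-G(x')}}.\tag{6}$$

We check that (5) is at most one. Let $x'\in D$. Its preimage $x$ lies between $0$ and $x'$. Hence $x\in D$, and by (4),

$$\sigma(x)\le\max\{0,\sigma(x')\}\le\sigma(x')+2.$$

The function $t^2$ is concave and nonnegative on $P$, so $t(x')^2\ge(1-g_P(x'))\,t(0)^2$. Finally, $1-G(x')\le d\,(1-g_P(x'))$. These three inequalities give the claim.

Multiplying (5) by (6), the points that pass Step 3 have subprobability density

$$\frac{1}{2e^2\sqrt d}\cdot\frac{t(0)}{t(x')}\cdot\frac{e^{-\sigma(x')}}{\mathcal I}\,1_D(x').\tag{7}$$

This is proportional to the density in Proposition 1. So $y+tu$ has the law of $\mathbf W$ conditioned on $\mathcal A^+=\mathcal A\cap\{u^tw>0\}$.

Let $\mathcal A^-$ be the mirror image of $\mathcal A^+$ in $u^\perp$. Step 4 generates $\mathbf W$ conditioned on $\mathcal A^+\cup\mathcal A^-$. Since $S$ is nondecreasing along $u$, this union contains $\mathcal A$ up to a null set. Step 5 therefore returns the exact conditional law, and it accepts with probability at least $1/2$.

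It remains to bound the total mass of (7) from below. For $x\in D\setminus\{0\}$, the origin is a convex combination of $x$ and $-x/|x|\in D$, with weight $1/(1+|x|)$ on $x$. Concavity of $t^2$ gives

$$t(x)^2\le(1+|x|)\,t(0)^2.$$

Since $D/2\subseteq D$, we have $\int_De^{-\sigma/2}=2^d\int_{D/2}e^{-\sigma}\le2^d\mathcal I$. That is, $\mathbb E_\nu e^{\sigma/2}\le2^d$, and Jensen's inequality gives $\mathbb E_\nu\sigma\le2d$. By (4), $\mathbb E_\nu|x|\le4R(d+2)$. A second use of Jensen's inequality gives

$$\mathbb E_\nu\frac{t(0)}{t(x)}\ge\big(1+4R(d+2)\big)^{-1/2}.$$

A trial is thus accepted with probability at least

$$\frac1{4e^2\sqrt{d\,(1+4R(d+2))}}\ge c\,d^{-7/4}.$$

This proves (i). Part (ii) follows from (i), Proposition 4, and Wald's identity. Part (iii) follows from Proposition 3 and the bound $\gamma\le d$ for nonnegative $\Sigma$. ∎

We add two observations. First, the numerical example of Ghosh and Pasupathy (2012) conditions on a large sum of two exponentials. Theorem 2 covers this example in every dimension, for every positive definite nonnegative correlation matrix and all positive weights.

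Second, $\mathcal A$ may be intersected with any closed convex set that has a polynomial-time membership test and is preserved by increasing $Cw$. Lower bounds on any number of the $Z_i$ are an example. The image of such a set is convex by the argument of Proposition 1, and the remaining proofs apply unchanged, with $p$ the probability of the intersection.

## 5. Computational Hardness

We now show that each half of Property 1 plays a role. In this section inputs are rational and time is counted in bits. An *efficient approximate sampler* is a randomized algorithm that runs in time polynomial in the input length and $L$. Its output must admit a coupling with the conditioned $\mathbf X$ under which, with probability at least $3/4$, every coordinate is in error by less than $1/2$.

**Proposition 5.** *Suppose $\lambda_{\min}(\Sigma)\ge1/2$ and $\mathcal A$ contains every $w$ with $Cw>z^*$ in all coordinates. Put $\rho=|C^{-1}z^*|$. Then*

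$$\log(1/p)\le d+\tfrac12(\rho+\sqrt{2d})^2,\qquad \Pr\{|\mathbf W|>\rho+7\sqrt d\mid\mathbf W\in\mathcal A\}\le e^{-16}.$$

*Proof.* For the first bound, integrate the density of $\mathbf Z$ over $z^*+(0,1)^d$, using $\det\Sigma\le1$ and $(2\pi)^{-1/2}\ge e^{-1}$. For the second, divide the Gaussian concentration bound $\Pr\{|\mathbf W|>\sqrt d+x\}\le e^{-x^2/2}$, at $x=\rho+6\sqrt d$, by the lower bound on $p$. ∎

**Theorem 3.** *Consider the constraint $\sum_iX_i\ge v$, and correlation matrices with all eigenvalues in $[1/2,3/2]$. Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following families has an efficient approximate sampler:*

*(i) unit exponential marginals, with correlations of either sign;*

*(ii) Bernoulli marginals $X_i=1\{Z_i>\tau\}$, with $\tau$ part of the input, and nonnegative correlations.*

*Proof.* We reduce from the clique problem for a graph on $d$ vertices. Let $A$ be its adjacency matrix, $\bar A$ that of its complement, and $J$ the all-ones matrix. Let $\tau=\tau_0d^3$, where $\tau_0$ is a sufficiently large absolute integer. In both constructions the eigenvalue condition follows from Gershgorin's theorem, and $L$ is polynomial in $d$ by Proposition 5 with $z^*=\tau\mathbf 1$.

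(i) To decide whether there is a clique of size $k+1\le d$, take

$$\delta=\frac1{2d^2},\qquad\Sigma=I+\delta(J-I-k\bar A),\qquad v=\tau^2/2.$$

Put $\lambda=1+\delta k$. If there is no such clique, the theorem of Motzkin and Straus (1965) gives $x^tJx\le k\,x^t(I+\bar A)x$ for all $x\ge0$. Equivalently,

$$x^t\Sigma x\le(\lambda-\delta)|x|^2\quad\text{for all }x\ge0.\tag{8}$$

Suppose instead that such a clique exists, and let $x$ be its indicator vector scaled to unit length. From $z<H(z)\le z+1$ for $z\ge0$, we obtain for all real $z$ that

$$z_+\le\sqrt{2\psi_E(z)}\le z_++\sqrt2.\tag{9}$$

The point $z^*=\tau\Sigma x/\lambda$ agrees with $\tau x$ on the clique. By (9), it satisfies the hypothesis of Proposition 5, with $\rho=\tau/\sqrt\lambda$.

Let $z=Cw$ be a conditioned sample, and let $z_+$ be its positive part. By (9), $|z_+|\ge\tau-\sqrt{2d}$. By the Cauchy–Schwarz inequality, $|z_+|^2=z_+^tz\le(z_+^t\Sigma z_+)^{1/2}|w|$. Except with probability $e^{-16}$, therefore,

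$$\frac{z_+^t\Sigma z_+}{|z_+|^2}\ge\frac{(\tau-\sqrt{2d})^2}{(\tau/\sqrt\lambda+7\sqrt d)^2}=\lambda-O(\sqrt d/\tau).$$

From the sampler's output $\hat X$, compute a nonnegative rational vector whose coordinates are within $1/2$ of $\sqrt{2(\hat X_i)_+}$. When the coupling succeeds, (9) places this vector within $3\sqrt d$ of $z_+$. Its Rayleigh quotient is then also at least $\lambda-O(\sqrt d/\tau)$, which violates (8) for large $\tau_0$. Testing (8) at this vector is a randomized polynomial-time test for the clique with one-sided error.

(ii) To decide whether there is a clique of size $k\le d$, take $\delta=1/(2d)$, $\Sigma=I+\delta A$, and $v=k$. For a $k$-set $T$ spanning $e(T)$ edges, put

$$q(T)=\mathbf 1_T^t\Sigma\mathbf 1_T=k+2\delta e(T).$$

If $z_i>\tau$ on $T$, the Cauchy–Schwarz inequality gives $|w|\ge k\tau/\sqrt{q(T)}$.

Suppose $T_*$ is a $k$-clique, and let $q_*=q(T_*)\le3k/2$. The point $z^*=k\tau\Sigma\mathbf 1_{T_*}/q_*$ equals $\tau$ on $T_*$, so Proposition 5 applies with $\rho=k\tau/\sqrt{q_*}$. If $T$ is not a clique, then $q(T)\le q_*-2\delta$, and

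$$\frac{k\tau}{\sqrt{q(T)}}\ge\rho\Big(1+\frac{\delta}{q_*}\Big)\ge\rho+\frac{\tau}{4d^{3/2}}>\rho+7\sqrt d.$$

Except with probability $e^{-16}$, any $k$ coordinates with $X_i=1$ therefore form a clique. Rounding the sampler's output and checking $k$ such coordinates again gives a test with one-sided error. ∎

## 6. Concluding Remarks

For one linear constraint, the expected cost of each exact NORTA variate can be made independent of rarity, for all marginals and in every dimension. Preprocessing is polynomial in $d$, $\gamma$, and $\log(1/p)$ in two situations: bounded cut rank with arbitrary marginals, and marginals of exponential type with a nonnegative leading eigenvector. In the second, the dependence on $\gamma$ and $\log(1/p)$ is only polylogarithmic.

Three matters are left for future work.

(i) With dense nonnegative correlations, we do not know the complexity for marginals with lighter tails, such as the beta law or the Weibull law of shape greater than one. Theorem 3 does not cover them, and they are not of exponential type.

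(ii) Apart from the convex side constraints noted in §4.4, we treat a single inequality.

(iii) Our polynomials have high degree, and we have run no numerical experiments. Proposition 1 permits the use of any log-concave sampler, which may be the practical route when approximate variates suffice.
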